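\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Lyapunov exponents determine the invariant measure]{Lyapunov exponents of matrix products of a fixed size determine the invariant measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a shift-invariant probability measure $\nu$ on $\{0,\dots,m-1\}^\N$ and square matrices $A=(A_0,\dots,A_{m-1})$, let $L_\nu(A)$ be the top Lyapunov exponent. We prove that $\nu$ is determined by the values of $L_\nu$ on any non-empty open set of tuples of positive $40\times40$ matrices. The size depends neither on $m$ nor on $\nu$. Size $10$ is enough to distinguish ergodic measures, and size $2$ is not. It follows that a sequence is generic for some invariant measure if and only if its Lyapunov exponent exists for all positive $40\times 40$ matrices. As an application, for each finite set of non-zero weights we give one function of two coordinates whose weighted multifractal spectrum determines all word frequencies of any generic weight sequence.
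\end{abstract}

\maketitle

\section{Introduction}

We consider products of matrices selected by a sequence of symbols. Let $\Omega=\{0,\dots,m-1\}^\N$ with $m\ge2$, and let $\sigma$ be the shift. A \emph{tuple of size $d$} is a family $A=(A_0,\dots,A_{m-1})$ of $d\times d$ matrices, real unless stated otherwise. It is \emph{positive} if all the entries are strictly positive. For a word $w=w_1\cdots w_n$ we write $|w|=n$ and $A_w=A_{w_1}\cdots A_{w_n}$, and $[w]$ is the cylinder of $w$. The norm of a matrix is the sum of the moduli of its entries. The Lyapunov exponents of a point $\omega\in\Omega$ (when the limit exists) and of an invariant probability measure $\nu$ are
$$
L(\omega,A)=\lim_{n\to\infty}\frac1n\log\|A_{\omega_1}\cdots A_{\omega_n}\|,\qquad
L_\nu(A)=\lim_{n\to\infty}\frac1n\sum_{|w|=n}\nu([w])\log\|A_w\|.
$$
For ergodic $\nu$ they coincide almost everywhere, by the theorem of Furstenberg and Kesten \cite{FK}. A point $\omega$ is \emph{$\nu$-generic} if every word $w$ occurs in it with frequency $\nu([w])$, and \emph{generic} if it is $\nu$-generic for some invariant $\nu$. For positive tuples the two exponents coincide at every $\nu$-generic point. Fan and Wu \cite{FW} extended this to a class of non-negative matrices. For general cocycles it is false \cite{Herman,Walters}.

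Kingman \cite{Kingman} posed the problem of calculating the exponent. Fan and Verbitskiy \cite{FV} solved it when $A_0=\mathbf u\mathbf v'$ has rank one (the prime denotes transposition). Under their hypotheses
\begin{equation}\label{eq:FV}
L_\nu(A)=\sum_w\nu([0w0])\log|\mathbf v'A_w\mathbf u|,
\end{equation}
where $w$ runs over the words, possibly empty, without the letter $0$. This formula uses very little of $\nu$. Three frequencies are enough for the square-free integers, and fourteen would be enough for the M\"obius function.

We ask how much of $\nu$ the exponent depends on when the rank one hypothesis is dropped. If the size may grow, the answer is trivial, because large matrices can count the occurrences of any given word. For a fixed size, $L_\nu$ is a function of finitely many variables. Near a positive tuple it has only polynomially many Taylor coefficients of order at most $n$, whereas there are $m^n$ words of length $n$. Our main result says that, nevertheless, no information is lost.

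\begin{thm}\label{thm:main}
Let $\nu,\nu'$ be invariant probability measures on $\Omega$, and let $d\ge40$. If $L_\nu=L_{\nu'}$ on a non-empty open set of positive tuples of size $d$, then $\nu=\nu'$. If $\nu$ and $\nu'$ are both ergodic, the same holds for $d\ge10$.
\end{thm}

The statement is false for $d=2$. A word in two $2\times2$ matrices has the same trace and determinant as its mirror image. Hence the distinct periodic orbits of $(001011)^\infty$ and $(110100)^\infty$ have the same exponents in size $2$. We do not determine the smallest admissible size, which lies between $3$ and $40$.

The question of which individual points satisfy the Furstenberg--Kesten theorem is raised in \cite{FV}. Theorem \ref{thm:main} identifies the points which do so for all positive matrices of a given size $d\ge40$.

\begin{thm}\label{thm:generic}
Let $\mathcal U$ be a non-empty open set of positive tuples of size $d\ge40$, and let $\omega\in\Omega$.
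\begin{enumerate}
\item The exponent $L(\omega,A)$ exists for all $A\in\mathcal U$ if and only if $\omega$ is generic.
\item For an invariant $\nu$, we have $L(\omega,A)=L_\nu(A)$ for all $A\in\mathcal U$ if and only if $\omega$ is $\nu$-generic.
\end{enumerate}
\end{thm}

In particular, a sequence is normal if and only if it has the same exponents on $\mathcal U$ as a uniformly random sequence. The next corollary is the dual form of Theorem \ref{thm:main}. It reduces positive matrices of any size to size $40$, for all measures at once.

\begin{cor}\label{cor:dense}
Let $\Phi(\nu)=\int g\,d\nu$ with $g\in C(\Omega)$, or $\Phi(\nu)=L_\nu(B)$ with $B$ a positive tuple of any size. For every $\varepsilon>0$ there are positive tuples $A^{(1)},\dots,A^{(l)}$ of size $40$ and real numbers $a_1,\dots,a_l$ such that $|\Phi(\nu)-\sum_ia_iL_\nu(A^{(i)})|\le\varepsilon$ for every invariant $\nu$.
\end{cor}

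We apply Theorem \ref{thm:main} to the weighted Birkhoff averages studied in \cite{Fan,BRS,FV}. Fix real weights $c_0,\dots,c_{m-1}$, a finite set $S$ and a function $f:S\times S\to\R$. For $\omega\in\Omega$ define the pressure and the level sets by
\begin{align*}
\psi_\omega(\beta)&=\lim_{n\to\infty}\frac1n\log\sum_{x_1,\dots,x_{n+1}\in S}\exp\Big(\beta\sum_{k=1}^nc_{\omega_k}f(x_k,x_{k+1})\Big),\\
\mathcal E_\omega(\alpha)&=\Big\{x\in S^\N:\ \lim_{n\to\infty}\frac1n\sum_{k=1}^nc_{\omega_k}f(x_k,x_{k+1})=\alpha\Big\}.
\end{align*}
The multifractal spectrum is the Hausdorff dimension $\dim\mathcal E_\omega(\alpha)$, for the metric in which cylinders of length $n$ have diameter $|S|^{-n}$.

\begin{thm}\label{thm:spectrum}
Let $c_0,\dots,c_{m-1}$ be distinct and non-zero. There are a set $S$ with $40(m+2)$ elements and a function $f:S\times S\to\R$ with the following properties.
\begin{enumerate}
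\item The pressure $\psi_\omega$ exists on some non-empty open interval if and only if $\omega$ is generic.
\item Let $\omega$ be $\nu$-generic and $\omega'$ be $\nu'$-generic. If $\psi_\omega=\psi_{\omega'}$ on a non-empty open interval, or if $\dim\mathcal E_\omega(\alpha)=\dim\mathcal E_{\omega'}(\alpha)$ for all $\alpha$, then $\nu=\nu'$.
\end{enumerate}
\end{thm}

Chowla's conjecture states that the Liouville function is generic for the symmetric Bernoulli measure on $\{-1,1\}^\N$. By Theorem \ref{thm:spectrum} it is equivalent to a single identity: for one function $f$ on $160\times160$ pairs, the pressure with Liouville weights exists and equals the almost sure pressure with random signs. The weights must be non-zero in the theorem. A zero weight gives a matrix of rank one, and then \eqref{eq:FV} applies.

\medskip
Let us describe the closest earlier work. For two periodic orbits, our question is whether traces distinguish cyclic words. The failure in size $2$ goes back to Horowitz \cite{Horowitz}; see \cite{KLSS,LLM} for related questions in free groups. The case of two periodic orbits follows quickly from a theorem of Gr\"unbaum and Moore \cite{GM} on correlations of order six, and we claim no novelty for it. Correlations of bounded order do not determine a general invariant measure, so a different mechanism is needed there. The description of normal sequences by finite automata \cite{SS} needs an unbounded number of states. The problem of recovering a system from a multifractal spectrum was posed in \cite{BPS} for unweighted averages. We know of no earlier result which recovers an arbitrary invariant measure from matrices of bounded size.

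The proof starts from \eqref{eq:FV}, read from right to left. As the matrices vary, the formula reveals the frequencies of the words lying between consecutive factors of rank one. To reach long words we need such factors at rare places, although every letter may be frequent. We therefore mark the places where the Schr\"odinger operator with potential $\omega$ and small hopping $t$ has an approximate eigenfunction, with an eigenvalue prescribed modulo $t^r$. Increasing $r$ makes the marks rarer. It changes the entries of the matrices which locate the marks, but not their size, which is $5$. Matrices of size $8$ read three consecutive words between marks, and $40=5\times8$.

In Section \ref{sec:general} we define the markers and prove a general formula for the exponents of the marked sequence. Section \ref{sec:freq} recovers frequencies from these exponents. Section \ref{sec:aper} shows that recurrent non-periodic sequences have enough markers, and Section \ref{sec:per} treats periodic sequences. Theorems \ref{thm:main} and \ref{thm:generic} and Corollary \ref{cor:dense} are proved in Section \ref{sec:proofs}, and Theorem \ref{thm:spectrum} in Section \ref{sec:MA}.

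\section{A general formula for marked sequences}\label{sec:general}

\subsection{Tuples preserving a cone}
Tuples act on row vectors. By a \emph{cone} we mean a closed convex cone $K\subset\R^d$ which has non-empty interior and contains no line. Fix an interior point $x_0$ of $K$ and a linear form $\ell$ which is positive on $K\setminus\{0\}$. If all the matrices of $A$ preserve $K$, then
\begin{equation}\label{eq:cone}
\|A_w\|\asymp\ell(x_0A_w),
\end{equation}
where $\asymp$ means equality up to factors bounded independently of $w$. Let $\mathcal P(K)$ be the open convex set of tuples which send $K\setminus\{0\}$ into the interior of $K$. Ruelle \cite{Ruelle} proved that $L_\nu$ is real analytic on $\mathcal P(K)$ for every invariant $\nu$.

\begin{lem}\label{lem:cone}
If $L_\nu=L_{\nu'}$ on a non-empty open set of positive tuples of size $d$, then $L_\nu(A)=L_{\nu'}(A)$ for every tuple $A$ of size at most $d$ which preserves a cone.
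\end{lem}

\begin{proof}
By analyticity the equality holds for all positive tuples of size $d$, and hence for their conjugates. Adding a zero block, we may assume that $A$ preserves a cone $K\subset\R^d$. Normalize $\ell(x_0)=1$. The map $R:x\mapsto\ell(x)x_0$ is a projection of rank one, so it is conjugate to a positive matrix. Thus the equality holds near $(R,\dots,R)\in\mathcal P(K)$, and then on all of $\mathcal P(K)$.

For $\delta>0$ the tuple $A^\delta=(A_a+\delta R)_a$ lies in $\mathcal P(K)$, and $L_\nu(A^\delta)\ge L_\nu(A)$ by \eqref{eq:cone}. By subadditivity $L_\nu$ is upper semicontinuous, so $L_\nu(A^\delta)\to L_\nu(A)$ as $\delta\to0$. The same holds for $\nu'$.
\end{proof}

\subsection{Markers}
Let $\cO$ be the ring of real power series in $t$ which converge near $0$. The order of vanishing at $t=0$ is denoted by $\val$, also on the field of fractions. The units of $\cO$ are the elements of valuation $0$. A \emph{ball of order $r\ge0$} is a set $J=E+t^r\cO$ with $E\in\cO$. Two balls are nested or disjoint.

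We use Rellich's theorem \cite[Chapter II, \S6]{Kato}: a symmetric matrix with entries in $\cO$ has an orthonormal basis of eigenvectors whose entries and eigenvalues lie in $\cO$. For a word $w$, let $H_w$ be the symmetric tridiagonal matrix with the integers $w_1,\dots,w_n$ on the diagonal and $t$ next to the diagonal.

Let $w=(w_x)_{x\in I}$ be a finite or infinite word indexed by an interval $I\subset\Z$, and let $J=E+t^r\cO$. Consider the functions $\phi:\Z\to\cO$, with finite support contained in $I$, such that
\begin{equation}\label{eq:mode}
t\phi(x-1)+(w_x-E)\phi(x)+t\phi(x+1)\in t^r\cO\qquad\text{for all }x\in\Z.
\end{equation}
The middle term is taken to be $0$ for $x\notin I$. These functions form an $\cO$-module, which does not depend on the choice of $E\in J$. Such a $\phi$ is called a \emph{$J$-mode} if one of its values is a unit. Its \emph{head} is the smallest $x$ for which $\phi(x)$ is a unit. The set $M_J(w)\subset I$ of \emph{markers} is the set of heads of all $J$-modes. For example, if $J=t\cO$, the markers are the positions of the letter $0$.

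\begin{lem}\label{lem:markers}
Let $J$ be a ball of order $r$.
\begin{enumerate}
\item The set $M_J(w)$ is the union of the sets $M_J(w|_{I'})$ over the finite intervals $I'\subset I$.
\item If $x<y<z$ belong to $M_J(w)$, then $y\in M_J(w|_{(x,z)})$. In particular, for any interval $I'\subset I$, at most two points of $M_J(w)\cap I'$ lie outside $M_J(w|_{I'})$.
\item Let $w$ be finite, and let $k$ be the number of eigenvalues of $H_w$ in $J$. Then $|M_J(w)|\le k$. If $k\ge3$, then $M_J(w)\ne\emptyset$. If $r>|w|$, then $M_J(w)=\emptyset$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) is clear from the definition.

(2) Let $\alpha,\phi,\gamma$ be modes with heads $x,y,z$. Modulo $t$, the matrix of the values of $\alpha,\gamma$ at $x,z$ is triangular and invertible. So there are $a,c\in\cO$ such that $\tilde\phi=\phi-a\alpha-c\gamma$ vanishes at $x$ and at $z$. Since $\phi(x),\gamma(x)\in t\cO$, we have $a\in t\cO$. Hence $\tilde\phi\equiv\phi$ modulo $t$ to the left of $z$.

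Multiply \eqref{eq:mode} for $\tilde\phi$ by $\alpha$, subtract \eqref{eq:mode} for $\alpha$ multiplied by $\tilde\phi$, and sum over the sites up to $x$. The sum telescopes to
$$
t\big(\alpha(x)\tilde\phi(x+1)-\tilde\phi(x)\alpha(x+1)\big)\in t^r\cO.
$$
As $\alpha(x)$ is a unit, $t\tilde\phi(x+1)\in t^r\cO$. The same argument with $\gamma$ gives $t\tilde\phi(z-1)\in t^r\cO$. Therefore $\tilde\phi\,1_{(x,z)}$ is a mode with head $y$.

(3) Let $\xi_i$ be the eigenvectors and $E_i$ the eigenvalues of $H_w$. If $\sum a_i\xi_i$ is a mode, then $a_i(E_i-E)\in t^r\cO$ for all $i$. So its value at $t=0$ lies in the span of the $k$ vectors $\xi_i|_{t=0}$ with $E_i\in J$. Modes with distinct heads are independent at $t=0$, whence $|M_J(w)|\le k$.

If $k\ge3$, some combination of three such eigenvectors vanishes at both ends of $w$. We may take its coefficients in $\cO$, one of them a unit. Extended by zero, it is a mode. Finally, if $I=[1,|w|]$, then \eqref{eq:mode} gives $\val\phi(x)\ge r-x$ by induction on $x\ge 1$. This proves the last assertion.
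\end{proof}

\subsection{Main result}
We identify an invariant measure $\nu$ with its extension to two-sided sequences. For a two-sided sequence $\omega$, the \emph{marked sequence} $\omega^J$ is defined by
$$
\omega^J_x=\big(\omega_x,1_{M_J(\omega)}(x)\big)\in\{0,\dots,m-1\}\times\{0,1\}.
$$
The map $\omega\mapsto\omega^J$ is Borel and commutes with the shift. Let $\nu^J$ be the image of $\nu$.

\begin{thm}\label{thm:general}
Let $J$ be a ball, let $C=(C_{a,i})$ be a positive tuple of size $k$ indexed by the marked alphabet, and let $\varepsilon>0$. There are tuples $A$ of size $5k$ and $A^0$ of size $5$, indexed by $\{0,\dots,m-1\}$ and each preserving a cone, such that for every invariant $\nu$ their exponents are finite and
$$
\big|L_{\nu^J}(C)-\big(L_\nu(A)-L_\nu(A^0)\big)\big|\le\varepsilon .
$$
\end{thm}

The sizes do not depend on $J$. Together with Lemma \ref{lem:cone}, this gives the following.

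\begin{cor}\label{cor:general}
If $L_\nu=L_{\nu'}$ on a non-empty open set of positive tuples of size $d\ge5k$, then $L_{\nu^J}=L_{\nu'^J}$ on all positive tuples of size $k$, for every ball $J$.
\end{cor}

\subsection{Proof of Theorem \ref{thm:general}}
Write $J=E+t^r\cO$. From now on in this proof, $s$ and $t$ are small positive numbers and $\eta=t^{2r-1}$. Let $(e_x)$ be the standard basis of $\ell^2(\Z)$. For a word $w=w_1\cdots w_N$, put
$$
b_x=ts^{-1}e_{x-1}+(w_x-E(t))e_x+ts\,e_{x+1}\qquad(1\le x\le N).
$$
Let $G_w$ be the Gram matrix of $b_1,\dots,b_N$, and let $Q_w=\eta(G_w+\eta)^{-1}$. Then $0\le Q_w\le 1$ as a symmetric matrix.

\medskip
\emph{Step 1. For fixed $w$, the limit $\lim_{s\to0}\lim_{t\to0}Q_w$ is the diagonal matrix with entries $1_{M_J(w)}(x)$.}

Fix $s$. For $\phi\in\cO^N$, put $g(x)=s^x\phi(x)$. The coordinate at $x$ of $\sum_yg(y)b_y$ is $s^x$ times the left side of \eqref{eq:mode}. Hence $\phi$ satisfies \eqref{eq:mode} if and only if $g'G_wg\in t^{2r}\cO$.

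Apply Rellich's theorem to $G_w$, with eigenvectors $g_i$ and eigenvalues $\tau_i$. Each $\tau_i$ is a sum of squares, so it has even valuation and a positive leading coefficient. As $t\to0$, the matrix $Q_w$ thus tends to the orthogonal projection on the span of the vectors $g_i|_{t=0}$ with $\val\tau_i\ge2r$. For $g=\sum a_ig_i$ we have $g'G_wg=\sum a_i^2\tau_i$, without cancellation of leading terms. So this span is
$$
W_s=\big\{(s^x\phi(x)|_{t=0})_x:\ \phi\text{ satisfies \eqref{eq:mode}}\big\}.
$$
The space $W_1$ has a basis in echelon form whose first non-zero coordinates are at the points of $M_J(w)$. Therefore $W_s$ tends to the span of $\{e_x:x\in M_J(w)\}$ as $s\to0$.

\medskip
\emph{Step 2. A random set which is close to the set of markers.}

Let $\kappa$ be the largest ratio of two entries of the tuple $C$. Choose $n\ge2$ with $7\kappa^2/n\le\varepsilon$. By Step 1 we can fix $s$ and $t$ such that
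\begin{equation}\label{eq:block}
\sum_{x=1}^n|Q_u(x,x)-1_{M_J(u)}(x)|\le1\qquad\text{for all words $u$ of length }n.
\end{equation}
Let $\omega$ be two-sided, $N=ln$, $w=\omega_1\cdots\omega_N$ and $M=M_J(\omega)\cap[1,N]$. Cut $w$ into blocks $u_1,\dots,u_l$ of length $n$. Since $G_w(x,y)=0$ for $|x-y|>2$, the matrix $G_w-\bigoplus G_{u_i}$ has rank at most $4l$. Hence $Q_w-\bigoplus Q_{u_i}$ has rank at most $4l$ and operator norm at most $1$. The moduli of its diagonal entries therefore have sum at most $4l$. With \eqref{eq:block} and Lemma \ref{lem:markers}(2) we get
\begin{equation}\label{eq:Delta}
\Delta:=\sum_{x=1}^N|Q_w(x,x)-1_M(x)|\le4l+l+2l=7l .
\end{equation}

For $X\subset[1,N]$, let $Z_w(X)$ be $\eta^{|X|}$ times the principal minor of $G_w$ on the complement of $X$. These numbers are non-negative, with sum $\det(G_w+\eta)$. After normalization they define a random set $X$, and
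$$
\mathbb E\prod_{x\in X}z_x=\frac{\det(G_w+\eta\operatorname{diag}(z_x))}{\det(G_w+\eta)}=\det\big(1+Q_w\operatorname{diag}(z_x-1)\big).
$$
This is a determinantal process. As is well known \cite{HKPV}, and as the formula shows, for each $Y\subset[1,N]$ the number $|X\cap Y|$ has the law of a sum of independent Bernoulli variables, with mean $\sum_{x\in Y}Q_w(x,x)$. So both $|X\setminus M|$ and $|M\setminus X|$ have such laws, and their means add up to $\Delta$. The Cauchy--Schwarz and Jensen inequalities give
$$
\mathbb E\,\kappa^{|X\triangle M|}\le e^{(\kappa^2-1)\Delta/2},\qquad \mathbb E\,\kappa^{-|X\triangle M|}\ge\kappa^{-\Delta}.
$$
Let $C_{w,X}$ be the ordered product of the matrices $C_{w_x,1_X(x)}$. Changing one mark multiplies its norm by at most $\kappa$. By \eqref{eq:Delta},
\begin{equation}\label{eq:annealed}
\big|\log\mathbb E\|C_{w,X}\|-\log\|C_{w,M}\|\big|\le\kappa^2\Delta\le\varepsilon N .
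\end{equation}

\medskip
\emph{Step 3. The weights $Z_w(X)$ come from matrices of size $5$.}

We work in the exterior algebra. Put $b_x^X=\sqrt\eta$ if $x\in X$, and $b_x^X=b_x$ otherwise. Let $\Theta_0=1$ and $\Theta_x=b_1^X\wedge\dots\wedge b_x^X$. Then $Z_w(X)$ is the squared Euclidean norm of $\Theta_N$. Write
$$
\Theta_x=\sum_{Y\subset[0,x-1]}e_Y\wedge\theta_Y,\qquad\theta_Y\in\Lambda\langle e_x,e_{x+1}\rangle,
$$
where $e_Y$ is the increasing wedge product of the $e_y$, $y\in Y$. Each $\theta_Y$ is homogeneous. Identifying $\langle e_x,e_{x+1}\rangle$ with $\R^2$, we obtain
$$
\rho_x=\sum_Y\theta_Y\otimes\theta_Y\in V:=\bigoplus_{j=0}^2\operatorname{Sym}^2(\Lambda^j\R^2),\qquad\dim V=1+3+1=5,
$$
and $\tr\rho_N=Z_w(X)$.

For $\theta\in\Lambda\langle e_x,e_{x+1}\rangle$ we have $\theta\wedge b^X_{x+1}=T_0\theta+e_x\wedge T_1\theta$ with $T_0\theta,T_1\theta\in\Lambda\langle e_{x+1},e_{x+2}\rangle$. The linear maps $T_0,T_1$ send homogeneous elements to homogeneous elements. They depend only on $a=w_{x+1}$ and $i=1_X(x+1)$. So $\rho_{x+1}=\rho_xB_{a,i}$, where $B_{a,i}$ is the $5\times5$ matrix of $T_0\otimes T_0+T_1\otimes T_1$ on $V$. It preserves the cone $K\subset V$ of positive semidefinite elements.

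Let $\rho_*$ be the sum of $\theta\otimes\theta$ over $\theta\in\{1,e_0,e_1,e_0\wedge e_1\}$. This is an interior point of $K$. By the same computation, $\tr(\rho_*B_{w,X})$ is the sum of the squared norms of the four elements $\theta\wedge\Theta_N$. It therefore lies between $Z_w(X)$ and $4Z_w(X)$. Define
$$
A_a=B_{a,0}\otimes C_{a,0}+B_{a,1}\otimes C_{a,1},\qquad A^0_a=B_{a,0}+B_{a,1}.
$$
These tuples preserve the cones $K^k$ and $K$, and $A_w=\sum_XB_{w,X}\otimes C_{w,X}$. By \eqref{eq:cone},
$$
\|A_w\|\asymp\det(G_w+\eta)\;\mathbb E\|C_{w,X}\|,\qquad\|A^0_w\|\asymp\det(G_w+\eta)\ge\eta^N .
$$
Insert this in \eqref{eq:annealed}, integrate with respect to $\nu$, divide by $N$ and let $l\to\infty$. \qed

\section{Computation of exact frequencies}\label{sec:freq}

Let $\mu$ be an invariant measure on marked sequences. Let $\mathcal R_j$ be the set of words which begin with a marked letter and contain exactly $j$ marked letters. The elements of $\mathcal R_1$ are the \emph{return words}. The \emph{exact frequency} $F_v(\mu)$ of $v\in\mathcal R_j$ is the probability of seeing, at a given position, the word $v$ followed by a marked letter. Clearly $\sum_{v\in\mathcal R_j}F_v(\mu)\le1$. The next lemma rests on a tensor version of \eqref{eq:FV}.

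\begin{lem}\label{lem:read}
If $L_\mu=L_{\mu'}$ on positive tuples of size $2^j$, then $F_v(\mu)=F_v(\mu')$ for all $v\in\mathcal R_j$.
\end{lem}

\begin{proof}
Number the letters of the marked alphabet $1,\dots,2m$, and let $q=2m+1$. Define $h(\emptyset)=0$ and $h(vb)=(h(v)+b)/q$ for a word $v$ and a letter $b$. Then $h$ is injective, and $0<h(v)<1$ for non-empty $v$.

Fix $z>0$. We define non-negative matrices $C_b$ by their action on the vectors $(1,y_1)\otimes\dots\otimes(1,y_j)$. If $b$ is not marked, $C_b$ replaces each $y_i$ by $(y_i+b)/q$. If $b$ is marked, $C_b$ first applies the linear map
$$
(1,y_1)\otimes\dots\otimes(1,y_j)\longmapsto(1+zy_j)\;(1,0)\otimes(1,y_1)\otimes\dots\otimes(1,y_{j-1}),
$$
and then makes the same replacement.

Start from $y_1=\dots=y_j=1$ and read a word $w$. The $y_i$ stay in $[0,1]$. At each marked letter other than the first $j$, the vector acquires the factor $1+zh(v)$, where $v\in\mathcal R_j$ consists of the preceding $j$ return words. Thus $\log\|C_w\|$ is the sum of the logarithms of these factors, up to a bounded error. Taking expectations, we get
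$$
L_\mu(C)=\sum_{v\in\mathcal R_j}F_v(\mu)\log(1+zh(v)).
$$
By Lemma \ref{lem:cone}, this function of $z$ is the same for $\mu$ and $\mu'$. Its Taylor coefficients at $0$ give all the moments of the measure $\sum_vF_v(\mu)h(v)\delta_{h(v)}$ on $[0,1]$. They determine this measure, and hence every $F_v(\mu)$.
\end{proof}

For a non-empty word $u$, let $u^-$ be $u$ without its last letter. We call $u$ a \emph{stopping word} if there is a ball $J$ with $M_J(u^-)=\emptyset$ and $M_J(u)\ne\emptyset$.

\begin{prop}\label{prop:stop}
If $L_\nu=L_{\nu'}$ on a non-empty open set of positive tuples of size $d\ge40$, then $\nu([u])=\nu'([u])$ for every stopping word $u$.
\end{prop}

\begin{proof}
Let $J$ be as in the definition and $n=|u|$. By Corollary \ref{cor:general} with $k=8$ and Lemma \ref{lem:read}, we have $F_v(\nu^J)=F_v(\nu'^J)$ for $v\in\mathcal R_3$.

Let $\omega$ be two-sided with $\omega_1\cdots\omega_n=u$. Every occurrence of $u$ contains a marker. By Poincar\'e recurrence, almost every such $\omega$ has infinitely many markers on both sides. On the other hand, $[1,n]$ contains at most two markers. Indeed, by Lemma \ref{lem:markers}(2), the middle one of three would belong to $M_J(u^-)$. So the three return words which start at the last marker in $(-\infty,0]$ cover $[1,n]$. By invariance,
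$$
\nu([u])=\sum_{v\in\mathcal R_3}N_u(v)F_v(\nu^J).
$$
Here $N_u(v)$ counts the occurrences of $u$ in $v$, marks being ignored, which begin after the first marked letter and not after the second. The same formula holds for $\nu'$.
\end{proof}

\section{Markers in non-periodic sequences}\label{sec:aper}

A point of $\Omega$ is \emph{recurrent} if each of its prefixes occurs in it infinitely often.

\begin{prop}\label{prop:aper}
Let $\omega\in\Omega$ be recurrent and not periodic. Then $M_J(\omega)\ne\emptyset$ for infinitely many balls $J$, and infinitely many prefixes of $\omega$ are stopping words.
\end{prop}

\begin{proof}
Let $\cT=\{J:M_J(\omega)\ne\emptyset\}$. For $J\in\cT$, the shortest prefix of $\omega$ which has a marker is a stopping word. By Lemma \ref{lem:markers}(3), a finite word has markers for only finitely many balls. So it suffices to prove that $\cT$ is infinite.

Suppose that $\cT$ is finite, and let $R$ be an integer larger than the orders of all its members. The set $\cT$ contains $\cO$, and with each ball it contains all larger balls. For $E\in\cO$, let $\pi(E)$ be the smallest ball of $\cT$ which contains $E$. Let $\langle J,J'\rangle$ be the order of the smallest ball containing both $J$ and $J'$. For a prefix $p$ of $\omega$ and $J\in\cT$, put
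$$
U_p(J)=\sum_{E'\in\operatorname{spec}H_p}\langle J,\pi(E')\rangle .
$$
Call $J\in\cT$ \emph{flat} if $U_p(J)>|p|-2R$ for every prefix $p$. For each other $J\in\cT$, choose a prefix $p_J$ with $U_{p_J}(J)\le|p_J|-2R$. Let $p_*$ be a prefix at least as long as all the $p_J$.

\medskip
\emph{Step 1. Let $w$ be a prefix of $\omega$ which ends with $p_*$, with $|w|>2|p_*|$. Then $\pi(E)$ is flat for all but at most $B:=2|p_*|(|\cT|+1)$ eigenvalues $E$ of $H_w$.}

Let $E$ be an eigenvalue such that $J=\pi(E)$ is not flat, and let $\xi$ be its normalized eigenvector, extended by zero. Let $r$ be the order of $J$ and $p=p_J$. We show that one of the following holds:
\begin{itemize}
\item[(a)] the ball $E+t^{r+1}\cO$ contains an eigenvalue of $H_p$;
\item[(b)] all unit entries of $\xi$ lie in the first $|p_*|$ or the last $|p_*|$ positions.
\end{itemize}
This is enough. The ball in (a) is not in $\cT$, so it contains at most two eigenvalues of $H_w$, by Lemma \ref{lem:markers}(3). Thus (a) occurs at most $2|p_*|$ times for each $J$. The eigenvectors are orthonormal at $t=0$, so (b) occurs at most $2|p_*|$ times in all.

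Suppose that (a) and (b) both fail. For every eigenvalue $E'$ of $H_p$ we have $\val(E-E')\le r$. The smallest ball containing $E$ and $E'$ then contains $J$ and belongs to $\cT$, so $\val(E-E')=\langle J,\pi(E')\rangle$. With $l=|p|$, it follows that
\begin{equation}\label{eq:det}
\val\det(E-H_p)=U_p(J)\le l-2R .
\end{equation}

Take any occurrence of $p$ in $w$, and number its sites $1,\dots,l$. We claim that $\xi$ has two consecutive values in $t^R\cO$ among the sites $0,\dots,l+1$. On this occurrence $\xi$ solves
$$
t\chi(x+1)=(E-p_x)\chi(x)-t\chi(x-1)\qquad(1\le x\le l).
$$
Let $\chi$ be the solution with $\chi(0)=0$ and $\chi(1)=1$. Then $\chi(l+1)=t^{-l}\det(E-H_p)$, so $\val\chi(l+1)\le-2R$ by \eqref{eq:det}. The expression $W(x,y)=\chi(y)\xi(x)-\chi(x)\xi(y)$ satisfies
$$
W(x,x+1)=\xi(0),\qquad W(x,x+2)=t^{-1}(E-p_{x+1})\xi(0),
$$
and both values have valuation at least $-1$.

Call a site $x$ \emph{large} if $\val\xi(x)\le R-1$. If the claim fails, one of any two adjacent sites is large. Between successive large sites $x<y$, the quotient $\chi/\xi$ changes by $W(x,y)/(\xi(x)\xi(y))$, which has valuation at least $1-2R$. At the first large site, which is $0$ or $1$, the quotient has valuation at least $1-R$. Hence $\val(\chi/\xi)\ge1-2R$ at all large sites. If $l+1$ is large, this gives $\val\chi(l+1)\ge1-2R$. Otherwise $l$ is large, and the same bound follows from
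$$
\chi(l+1)=\frac{W(l,l+1)}{\xi(l)}+\frac{\chi(l)}{\xi(l)}\,\xi(l+1).
$$
This contradiction proves the claim.

Apply the claim to the occurrences of $p$ at the start of the first and of the last copy of $p_*$ in $w$. Cut $\xi$ in the middle of each of the two pairs of sites so obtained, and keep the part between the cuts. This part satisfies \eqref{eq:mode} for the ball $E+t^R\cO$. It has a unit entry, because (b) fails. So $E+t^R\cO\in\cT$, contrary to the choice of $R$.

\medskip
\emph{Step 2. There is a monic polynomial $P\in\cO[z]$, of some degree $n\ge1$, such that $P(E)\in t^n\cO$ whenever $\pi(E)$ is flat.}

For a prefix $p$, consider the distribution on $\cT$ of $\pi(E')$, where $E'$ is a uniformly chosen eigenvalue of $H_p$. A limit point as $|p|\to\infty$ is a probability vector $(\mu_{J'})$ such that
$$
\sum_{J'\in\cT}\mu_{J'}\langle J,J'\rangle\ge1\qquad\text{for all flat }J.
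$$
This finite system of linear inequalities has integer coefficients. So it is also satisfied by a rational probability vector $(n_{J'}/n)$. Choose $E_{J'}\in J'$, and put $P(z)=\prod_{J'}(z-E_{J'})^{n_{J'}}$. For $E\in J$ we have $\val(E-E_{J'})\ge\langle J,J'\rangle$, which proves the assertion.

\medskip
\emph{Step 3. The sequence $\omega$ has period $n$.}

The idea of reading periodicity from a polynomial in a Jacobi matrix is borrowed from the ``magic formula'' of Damanik, Killip and Simon \cite{DKS}. For $w$ as in Step 1, the spectral decomposition and the first two steps give
\begin{equation}\label{eq:lowrank}
P(H_w)=t^nX+Y,
\end{equation}
where $X$ has entries in $\cO$ and $Y$ has rank at most $B$. The entries of $P(H_w)$ vanish at distance more than $n$ from the diagonal. Writing $P(z)=z^n-cz^{n-1}+\cdots$, we also have
$$
P(H_w)(x,x+n-1)=t^{n-1}(\omega_x+\dots+\omega_{x+n-1}-c).
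$$
If $\omega$ does not have period $n$, the sum $\omega_x+\dots+\omega_{x+n-1}$ is not constant. So the last bracket is a unit for some $x$. By recurrence it is a unit at $B+1$ sites $x_i$ at mutual distances at least $2n$, and we may choose $w$ long enough to contain the corresponding windows. The submatrix of $t^{1-n}P(H_w)$ with rows $x_i$ and columns $x_i+n-1$ is diagonal, with unit diagonal entries. By \eqref{eq:lowrank}, the same submatrix of $t^{1-n}Y$ is congruent to it modulo $t$, and so is invertible. This contradicts $\operatorname{rank}Y\le B$.

Thus $\omega$ is periodic, against the hypothesis. Hence $\cT$ is infinite.
\end{proof}

\section{Periodic sequences}\label{sec:per}

A periodic sequence may have too few markers. For these sequences we use the derivative of the exponent at a block triangular tuple.

\begin{lem}\label{lem:linear}
If $L_\nu=L_{\nu'}$ on positive tuples of size $k+1$, then
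$$
\sum_{|v|=n}\big(\nu([v])-\nu'([v])\big)U_v=0
$$
for every $n\ge0$ and every complex tuple $U$ of size $k$.
\end{lem}

\begin{proof}
Let $U$ be positive with $\|U_a\|\le1/2$, let $\mathbf p,\mathbf q$ be positive column vectors, and put
$$
A_a=\begin{pmatrix}1&\mathbf p'\\ \delta\mathbf q&U_a\end{pmatrix},\qquad\delta>0 .
$$
Then $(1,0)A_{\omega_1}\cdots A_{\omega_n}=\prod_{i<n}(1+\delta y_i\mathbf q)\cdot(1,y_n)$, where
$$
y_0=0,\qquad y_{i+1}=\frac{\mathbf p'+y_iU_{\omega_{i+1}}}{1+\delta y_i\mathbf q}.
$$
The vectors $y_i$ are bounded, and they differ from their values at $\delta=0$ by $O(\delta)$, uniformly in $i$ and $\omega$. Hence
$$
L_\nu(A)=\delta\sum_{n\ge0}\sum_{|v|=n}\nu([v])\,\mathbf p'U_v\mathbf q+O(\delta^2).
$$
The coefficient of $\delta$ is the same for $\nu$ and $\nu'$. Rescaling $U$ separates the values of $n$. The resulting identities are polynomial in $U,\mathbf p,\mathbf q$, so they hold for all complex values.
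\end{proof}

We need the following theorem of Gr\"unbaum and Moore \cite{GM}. An integer-valued function $g$ on $\Z/N\Z$ is determined up to translation, among such functions, by its correlations $\sum_xg(x+i_1)\cdots g(x+i_j)$ of orders $j\le6$.

\begin{lem}\label{lem:two}
If $\nu$ and $\nu'$ are each carried by one periodic orbit, and $L_\nu=L_{\nu'}$ on positive tuples of size $8$, then $\nu=\nu'$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:linear} to the bidiagonal matrices $U_a$ of size $7$ with diagonal $z_0,\dots,z_6$ and superdiagonal $g_1(a),\dots,g_6(a)$, where the $g_j$ are arbitrary functions. The upper right entry of $U_v$ is a polynomial in $z_0,\dots,z_6$. Its coefficients are the products $g_1(v_{i_1})\cdots g_6(v_{i_6})$ with $i_1<\dots<i_6$. So any six coordinates have the same joint law under $\nu$ and $\nu'$. Now apply the theorem of Gr\"unbaum and Moore, with $N$ a common period.
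\end{proof}

\begin{prop}\label{prop:per}
Suppose that $L_\nu=L_{\nu'}$ on positive tuples of size $9$, and that the signed measure $\nu-\nu'$ is carried by the set of periodic points. Then $\nu=\nu'$.
\end{prop}

\begin{proof}
For each periodic orbit, choose a word $w$ of minimal length such that $w^\infty$ lies in it. Let $a_w$ be the mass that $\nu-\nu'$ gives to each point of the orbit. Then $\sum_w|w||a_w|\le2$.

Regard the entries of a tuple $U$ of size $8$ as indeterminates. For a non-empty word $v$, the polynomial $\chi_v=\det(z-U_v)$ is irreducible. Indeed, it is monic in $z$, and setting all $U_a$ equal to one generic matrix $T$ turns it into $\det(z-T^{|v|})$. The roots of the latter are distinct, and the Galois group permutes them transitively.

Let $w,\tilde w$ represent different orbits. The polynomials $\chi_v$ of the words $w^{|\tilde w|}$ and $\tilde w^{|w|}$ are different. Otherwise the two orbits would have the same exponents, contrary to Lemma \ref{lem:two}. Being irreducible, these polynomials have a non-zero resultant in $z$. A non-zero polynomial vanishes only on a Haar null set of unitary tuples. So we can fix a unitary tuple $U$ at which none of these countably many resultants vanishes. Then the finite subsets
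$$
\Lambda_w=\{\lambda:\ \lambda^{|w|}\text{ is an eigenvalue of }U_w\}
$$
of the unit circle are pairwise disjoint.

Let $h_w(n)$ be the sum of $\tr(U_{\omega_1}\cdots U_{\omega_n})$ over the points $\omega$ in the orbit of $w^\infty$. Considering each residue class of $n$ modulo $|w|$, we see that $h_w$ is a linear combination of the sequences $\lambda^n$, $\lambda\in\Lambda_w$. Moreover $|h_w(n)|\le h_w(0)=8|w|$. Lemma \ref{lem:linear} gives $\sum_wa_wh_w=0$, and the series converges uniformly. Given $w$, choose $\lambda\in\Lambda_w$ which has a non-zero coefficient in $h_w$. Multiplying the series by $\lambda^{-n}$ and taking Ces\`aro means, we get $a_w=0$.
\end{proof}

\section{Invariant measures and generic points: Proof of Theorems \ref{thm:main} and \ref{thm:generic}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:cone}, $L_\nu=L_{\nu'}$ on all positive tuples of size at most $d$.

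\medskip
\emph{Case I: $d\ge40$.} Let $Y_n\subset\Omega$ be the set of points having a prefix of length at least $n$ which is a stopping word, and let $Y=\bigcap_nY_n$. Let $p$ be a word and $n\ge|p|$. Classifying points by their shortest such prefix, we write $[p]\cap Y_n$ as a disjoint union of cylinders of stopping words. By Proposition \ref{prop:stop}, $\nu$ and $\nu'$ agree on this set. Letting $n\to\infty$, we find that they agree on $[p]\cap Y$ for all $p$. So their restrictions to $Y$ coincide.

Almost every point is recurrent for both measures. By Proposition \ref{prop:aper}, the recurrent points outside $Y$ are periodic. Thus $\nu-\nu'$ is carried by periodic points, and Proposition \ref{prop:per} gives $\nu=\nu'$.

\medskip
\emph{Case II: $d\ge10$ and both measures are ergodic.} If both are periodic, Lemma \ref{lem:two} applies. Suppose that $\nu$ is not periodic, and let $\rho_J=\nu\{\omega:0\in M_J(\omega)\}$. Proposition \ref{prop:aper}, applied to a typical point, shows that $\rho_J>0$ for infinitely many $J$. By Lemma \ref{lem:markers}(2) and (3), the numbers $\rho_J$ for the balls of a given order $r\ge1$ have sum at most $1$. Each of them is at most $2/r$, because three markers span more than $r$ sites. So there are balls for which $\rho_J$ is positive and arbitrarily small.

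For such a ball, Corollary \ref{cor:general} with $k=2$ and Lemma \ref{lem:read} show that the return words have the same exact frequencies $F_v$ for $\nu^J$ and $\nu'^J$. In particular the density of markers is $\rho_J=\sum_vF_v$ for both measures. By ergodicity, almost every marked sequence is a concatenation of return words. If $n_p(v)$ is the number of occurrences of a word $p$ in $v$, then
$$
0\le\nu([p])-\sum_{v\in\mathcal R_1}n_p(v)F_v\le|p|\,\rho_J ,
$$
and the same holds for $\nu'$. Letting $\rho_J\to0$, we get $\nu([p])=\nu'([p])$. \qed

\subsection{Proof of Theorem \ref{thm:generic}}
Call $\nu$ a \emph{limit measure} of $\omega$ if $\frac1N\sum_{k<N}\delta_{\sigma^k\omega}\to\nu$ along some sequence of integers $N$. Limit measures are invariant, and $\omega$ is generic exactly when it has only one. The following fact is classical.

\begin{lem}\label{lem:limit}
Let $A$ be a positive tuple. Then $\nu\mapsto L_\nu(A)$ is continuous and affine. Along a sequence of integers which defines a limit measure $\nu$ of $\omega$, we have $\frac1N\log\|A_{\omega_1}\cdots A_{\omega_N}\|\to L_\nu(A)$.
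\end{lem}

\begin{proof}
All entries of a non-empty product $A_u$ are comparable to its norm, so $\|A_{uv}\|\asymp\|A_u\|\|A_v\|$. Let $g_n(\omega)=\frac1n\log\|A_{\omega_1}\cdots A_{\omega_n}\|$. Cutting into blocks of length $n$ and averaging over the position of the first cut, we get
$$
g_N(\omega)=\frac1N\sum_{k<N}g_n(\sigma^k\omega)+O\Big(\frac1n+\frac nN\Big)
$$
uniformly in $\omega$. Both assertions follow.
\end{proof}

If $\omega$ is $\nu$-generic, the lemma gives $L(\omega,A)=L_\nu(A)$ on $\mathcal U$. Conversely, if $L(\omega,\cdot)$ exists on $\mathcal U$, it equals $L_\mu$ there for every limit measure $\mu$ of $\omega$. By Theorem \ref{thm:main} there is only one limit measure, and it is $\nu$ if $L(\omega,\cdot)=L_\nu$ on $\mathcal U$. This proves Theorem \ref{thm:generic}. \qed

\subsection{Proof of Corollary \ref{cor:dense}}
Consider the Banach space of continuous affine functions on the set of invariant probability measures. It contains $\Phi$, and the functions $\nu\mapsto L_\nu(A)$ for positive $A$. Every continuous linear form on it can be written as $\Psi\mapsto a\Psi(\nu)-a'\Psi(\nu')$ with $a,a'\ge0$: extend the form to a signed measure and take barycentres.

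Suppose that such a form vanishes on all exponents of positive tuples of size $40$. Since $L_\nu(2A)-L_\nu(A)=\log2$, we get $a=a'$. Theorem \ref{thm:main} then shows that the form is zero. By the Hahn--Banach theorem, these exponents span a dense subspace. \qed

\section{Multifractal analysis: Proof of Theorem \ref{thm:spectrum}}\label{sec:MA}

\subsection{The function $f$}
Let $S=\{1,\dots,40\}\times\{1,\dots,m+2\}$. Choose real numbers $\theta=(\theta_{ijk})$, with $1\le i,j\le40$ and $1\le k\le m+2$, which are linearly independent over the field $\mathbb Q(c_0,\dots,c_{m-1})$. Label them so that $\theta_{1,1,m+1}$ is the largest and $\theta_{1,1,m+2}$ is the smallest. Define
$$
f\big((i,l),(j,k)\big)=\theta_{ijk}.
$$
For a complex vector $y=(y_{ijk})$, let $A(y)$ be the tuple of size $40$ with entries
$$
A_a(y)_{ij}=\sum_{k=1}^{m+2}e^{c_ay_{ijk}} .
$$
Summing over the second coordinates of $x_1,\dots,x_{n+1}$ in the definition of the pressure, we find
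\begin{equation}\label{eq:pressure}
\psi_\omega(\beta)=L(\omega,A(\beta\theta)),
\end{equation}
where either limit exists if the other does. We show that this one curve of tuples carries as much information as an open set.

\begin{lem}\label{lem:curve}
If $L_\nu(A(\beta\theta))=L_{\nu'}(A(\beta\theta))$ for all $\beta$ in a non-empty open interval, then $\nu=\nu'$.
\end{lem}

\begin{proof}
Put $D=L_\nu-L_{\nu'}$. By analyticity, $D(A(\beta\theta))=0$ for all real $\beta$. Let $k(a)=m+1$ if $c_a>0$ and $k(a)=m+2$ if $c_a<0$, and put
$$
\hat A_a(y)=e^{-c_ay_{1,1,k(a)}}A_a(y).
$$
As $\beta\to+\infty$, the matrix $\hat A_a(\beta\theta+\mathrm iu)$ tends to $\Pi=\operatorname{diag}(1,0,\dots,0)$, uniformly in the real vector $u$. The tuple $(\Pi,\dots,\Pi)$ lies in $\mathcal P(K)$ for a round cone $K$ about the first axis. So $D$ extends holomorphically to a complex neighbourhood of this tuple, and it vanishes at the tuple itself.

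For real $\beta$, the difference $D(\hat A(\beta\theta))-D(A(\beta\theta))$ is a constant multiple of $\beta$. It tends to $0$ as $\beta\to+\infty$, so it is zero. Hence, for $\beta_0$ large, $D(\hat A(\beta\theta))=0$ for all complex $\beta$ with $\operatorname{Re}\beta\ge\beta_0$.

By the choice of $\theta$, every integer relation among the numbers $c_a\theta_{ijk}$ is also satisfied by the numbers $c_au_{ijk}$, for any real $u$. By Kronecker's theorem, $\hat A(\beta_0\theta+\mathrm iu)$ is therefore a limit of tuples $\hat A((\beta_0+\mathrm i\tau)\theta)$ with $\tau$ real. So the holomorphic function $D\circ\hat A$ vanishes at $\beta_0\theta+\mathrm iu$ for all real $u$. It then vanishes in a complex neighbourhood of $\beta_0\theta$.

Now vary the real coordinates $y_{ijk}$ with $k\le m$ near $\beta_0\theta$. The Jacobian matrix of $\hat A$ in these coordinates has one block for each pair $(i,j)$. Up to non-zero factors in its rows, this block is the $m\times m$ matrix $(e^{c_ay_{ijk}})_{a,k}$; here we use $c_a\ne0$. It is an invertible generalized Vandermonde matrix, because the $c_a$ are distinct and so are the $y_{ijk}$. Thus $D$ vanishes on a non-empty open set of positive tuples of size $40$, and Theorem \ref{thm:main} gives $\nu=\nu'$.
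\end{proof}

\subsection{Pressure and spectrum}
If $\omega$ is $\nu$-generic, then $\psi_\omega(\beta)=L_\nu(A(\beta\theta))$ for all $\beta$, by \eqref{eq:pressure} and Lemma \ref{lem:limit}. If $\psi_\omega$ exists on an interval, Lemmas \ref{lem:limit} and \ref{lem:curve} show that $\omega$ has only one limit measure. This proves (1). The part of (2) about the pressure is Lemma \ref{lem:curve}.

It remains to recover the pressure of a generic $\omega$ from its spectrum. The function $\psi_\omega$ is real analytic. Fan \cite[Theorem 1.1]{Fan} proved that, when the pressure exists and is differentiable on $\R$,
$$
\log|S|\cdot\dim\mathcal E_\omega(\alpha)=\psi_\omega(\beta)-\alpha\beta\qquad\text{for }\alpha=\psi_\omega'(\beta).
$$
The right side is positive for $\beta$ near $0$, since $\psi_\omega(0)=\log|S|$.

For arbitrary $\alpha$ and $\beta$, the number of words of length $n+1$ whose weighted average is within $\varepsilon$ of $\alpha$ is at most $\exp\big(n(\psi_\omega(\beta)-\alpha\beta+|\beta|\varepsilon+o(1))\big)$. Covering the level set by the corresponding cylinders gives $\log|S|\cdot\dim\mathcal E_\omega(\alpha)\le\psi_\omega(\beta)-\alpha\beta$ whenever this set is non-empty. Consequently, for $\beta$ near $0$,
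$$
\psi_\omega(\beta)=\sup\big\{\alpha\beta+\log|S|\cdot\dim\mathcal E_\omega(\alpha):\ \dim\mathcal E_\omega(\alpha)>0\big\}.
$$
So two generic points with the same spectrum have the same pressure near $0$. This completes the proof of Theorem \ref{thm:spectrum}. \qed

\begin{thebibliography}{99}

\bibitem{BRS} B. B\'ar\'any, M. Rams and R. Shi, \emph{On the multifractal spectrum of weighted Birkhoff averages}, Discrete Contin. Dyn. Syst. \textbf{42} (2022), 2461--2497.

\bibitem{BPS} L. Barreira, Ya. Pesin and J. Schmeling, \emph{On a general concept of multifractality: multifractal spectra for dimensions, entropies, and Lyapunov exponents. Multifractal rigidity}, Chaos \textbf{7} (1997), 27--38.

\bibitem{DKS} D. Damanik, R. Killip and B. Simon, \emph{Perturbations of orthogonal polynomials with periodic recursion coefficients}, Ann. of Math. \textbf{171} (2010), 1931--2010.

\bibitem{Fan} A. H. Fan, \emph{Multifractal analysis of weighted ergodic averages}, Adv. Math. \textbf{377} (2021), 107488.

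\bibitem{FV} A. H. Fan and E. Verbitskiy, \emph{Computation of Lyapunov exponents of matrix products}, arXiv:2501.11941.

\bibitem{FW} A. H. Fan and M. Wu, \emph{A topological version of Furstenberg--Kesten theorem}, preprint, 2022.

\bibitem{FK} H. Furstenberg and H. Kesten, \emph{Products of random matrices}, Ann. Math. Statist. \textbf{31} (1960), 457--469.

\bibitem{GM} F. A. Gr\"unbaum and C. C. Moore, \emph{The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets}, Acta Cryst. A \textbf{51} (1995), 310--323.

\bibitem{Herman} M. Herman, \emph{Construction d'un diff\'eomorphisme minimal d'entropie topologique non nulle}, Ergodic Theory Dynam. Systems \textbf{1} (1981), 65--76.

\bibitem{Horowitz} R. D. Horowitz, \emph{Characters of free groups represented in the two-dimensional special linear group}, Comm. Pure Appl. Math. \textbf{25} (1972), 635--649.

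\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{KLSS} I. Kapovich, G. Levitt, P. Schupp and V. Shpilrain, \emph{Translation equivalence in free groups}, Trans. Amer. Math. Soc. \textbf{359} (2007), 1527--1546.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{Kingman} J. F. C. Kingman, \emph{Subadditive ergodic theory}, Ann. Probab. \textbf{1} (1973), 883--909.

\bibitem{LLM} S. Lawton, L. Louder and D. B. McReynolds, \emph{Decision problems, complexity, traces, and representations}, Groups Geom. Dyn. \textbf{11} (2017), 165--188.

\bibitem{Ruelle} D. Ruelle, \emph{Analyticity properties of the characteristic exponents of random matrix products}, Adv. Math. \textbf{32} (1979), 68--80.

\bibitem{SS} C. P. Schnorr and H. Stimm, \emph{Endliche Automaten und Zufallsfolgen}, Acta Inform. \textbf{1} (1972), 345--359.

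\bibitem{Walters} P. Walters, \emph{Unique ergodicity and random matrix products}, in: Lyapunov Exponents, Lecture Notes in Math. 1186, Springer, 1986, 37--55.

\end{thebibliography}

\end{document}
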